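# Closed-Loop Prediction for Sequential Decision Making: Unbiased Forecasts in Potential Games with Known Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

A published traffic forecast changes the traffic. The standard framework for efficient high-dimensional unbiased prediction excludes this effect, since it fixes the state before the random prediction is drawn. We give an efficient algorithm for the case in which the agents' response to the prediction causes the state. We make two assumptions. The forecaster knows the agents' aggregate demand, which is a smoothed best response, and the map from demand to state is the Lipschitz gradient of a potential. The potential may be nonconvex, is chosen adversarially in every round, and is never revealed. The bias on any polynomial number of conditioning events has the same order as without feedback. The strength of the feedback affects only the running time, polynomially.

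For nonatomic congestion games with $d$ roads, Lipschitz latencies and slightly perturbed best responses, one public forecast gives every population of drivers $\widetilde O(d\sqrt T)$ conditional regret. This holds even if the forecaster sees only one travelled route per population per round.

Neither assumption can simply be dropped. If each round's demand is hidden, polynomial rates are PPAD-hard to attain. If costs are monotone but have no potential, polynomial rates require superpolynomially many black-box event evaluations from any learner that computes its distribution of predictions deterministically.

## 1. Introduction

Noarov, Ramalingam, Roth and Xie (2025) showed that one forecaster can do the learning for many decision makers. It predicts a vector-valued state so as to be unbiased on a list of events. The agents treat the prediction as correct, and obtain low regret even conditionally on their own actions. The leading example is a navigation service that publishes road delays, from which each commuter computes a shortest path.

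In that example the commuters *are* the congestion. If the service announces that a road is empty, the road fills up. The analysis of Noarov et al. does not cover this: their forecaster randomizes, and the state may depend on the distribution of the prediction but not on the prediction that is published. The example also needs every road's delay to be observed, whereas a service hears only about roads that its forecast persuaded someone to use.

The first gap cannot be closed for free. An unbiased forecaster in a closed loop is an equilibrium solver. If prediction $p$ causes state $F(p)$, then low bias on the events $\{F_e(p)>p_e\}$ and $\{F_e(p)<p_e\}$ forces $F(p)\approx p$ on most rounds. We ask for more than an equilibrium, since $F$ is unknown and changes adversarially, and the events are arbitrary. For congestion games, and for potential games more generally, the following recipe nonetheless works.

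> **Recipe**
>
> 1. Split the loop into a known *demand*, which maps predictions to loads, and an unknown *cost map*, which maps loads to states.
> 2. Generate candidate predictions by mirror ascent, with the agents' own surplus in the regularizer, and publish a random candidate.

### 1.1. Our Contributions

**Unbiased Prediction in a Closed Loop** Suppose that the demand is the known Lipschitz gradient of a concave function, and each cost map is the Lipschitz gradient of an arbitrary potential. Theorem 2.5 gives bias $\widetilde O(1+\sqrt{n_T(E)})$ on each event $E$, where $n_T(E)$ is its incidence. This is the rate that Noarov et al. obtain for constant cost maps. The running time is polynomial in the dimension, the horizon, the number of events, the Lipschitz constants and the size of the loads. The closed loop need not be a contraction or have a unique equilibrium, and the algorithm never estimates the cost map.

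**Routing with Congestion and Partial Feedback** Theorem 3.2 treats $n$ known nonatomic populations with exponentially large route sets and adversarial Lipschitz latencies. Drivers best respond to the forecast plus a small private perturbation, and one driver per population reports back. Every population obtains $\widetilde O(d\sqrt T)$ conditional regret, using polynomially many calls to an offline oracle. This matches the bound of Noarov et al. for exogenous, fully observed delays. The proof treats exploration as one more form of congestion: a discount on rarely observed roads is itself a load-dependent cost.

**Limits** For every Lipschitz closed loop our bias bounds are attainable with unlimited computation, but efficiency depends on both assumptions. Hiding the day's demand makes polynomial rates PPAD-hard, even with a fixed, known latency function (Theorem 4.1). Replacing potentials by monotone cost maps keeps equilibria easy to compute. Yet it forces bias $T/\mathrm{polylog}(T)$ on learners that compute their distributions deterministically from polynomially many black-box event evaluations (Theorem 4.2).

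The polynomial in our running time is large, and we have not optimized it.

### 1.2. Related Work

We take the two-layer architecture, and the decomposition of conditional regret into per-road biases, from Noarov et al. (2025). Their inner problem is an expected variational inequality in the sense of Zhang et al. (2025), a view developed by Farina and Perdomo (2026a). Ours is such an inequality against a nonparametric family of nonlinear deviations. Our outer layer is the standard betting argument of defensive forecasting (Vovk et al., 2005), with the update of Cesa-Bianchi et al. (2007).

**Predictions That Affect Outcomes** Grunberg and Modigliani (1954) and Simon (1954) proved that correct public predictions exist, using fixed-point theorems. Bottom (2000) treats route guidance as a fixed-point problem for a given traffic model. Perdomo et al. (2020) introduced performative prediction. Anagnostides et al. (2026) prove that its stable points are PPAD-hard to compute in general, and Farina and Perdomo (2026b) obtain stable mixtures from no-regret algorithms.

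The closest result is that of Perdomo (2025), who efficiently obtains multicalibration under arbitrary reactions to a *scalar* forecast. It uses deterministic online forecasters. Their natural extension to $d$ dimensions solves a Brouwer problem in each round (Kakade and Foster, 2008; see also Hazan and Kakade, 2012). We know of no earlier polynomial-time guarantee for arbitrary events in a high-dimensional closed loop.

**Regret Against Gradient Fields** Ahunbay (2024), Cai et al. (2025) and Soleymani et al. (2026) show that gradient and mirror descent compete with deviations generated by a potential, because the potential telescopes. Lemma 2.3 uses this principle. Our deviations are compositions of two gradient maps, and are generally not gradients. The new step is a regularizer under which they approximately telescope.

**Learning in Routing Games** Blum et al. (2006) study drivers who each run their own no-regret algorithm. Kontogiannis et al. (2026) obtain full swap regret for a single combinatorial bandit learner, with a bound logarithmically below $T$. Our drivers do no learning. Their perturbation is that of Kalai and Vempala (2005), and our estimator adapts implicit exploration (Kocák et al., 2014; Neu, 2015). The tree and random embedding in Theorem 4.2 are in the spirit of the swap regret lower bounds of Dagan et al. (2024), Peng and Rubinstein (2024), and Daskalakis et al. (2024).

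## 2. General Framework and Algorithm

**Closed-Loop Setting** States and predictions lie in a convex compact set $\mathcal S\subseteq[-1,1]^d$, onto which we can project. We read a state as a vector of costs. Loads lie in a bounded convex set $\mathcal X\subseteq\mathbb R^d$. Norms are Euclidean unless marked otherwise, and $\mathbf 1_e$ is the basis vector of coordinate $e$.

**Definition 2.1** (Demand). A *demand* is a Lipschitz map $x:\mathbb R^d\to\mathcal X$ of the form $x=\nabla V$, with $V$ concave.

This is how best responses aggregate. Suppose each agent chooses a usage vector $a$ to minimize $\langle p,a\rangle$ plus a private term. The total minimum cost $V(p)$ is concave, and its gradient is the total usage. The gradient is Lipschitz when the private terms are sufficiently dispersed.

**Definition 2.2** (Cost Map). A *cost map* is a Lipschitz map $c:\mathcal X\to\mathcal S$. It is a *potential* cost map if $c=\nabla\Psi$ for some function $\Psi$, not necessarily convex.

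Separable latencies $c_e(x)=\ell_e(x_e)$ have the potential of Beckmann et al. (1956). Other examples are marginal-cost prices for a smooth joint production cost, and symmetric network externalities of either sign.

Throughout, $\Lambda\ge1$ is a known upper bound on the Lipschitz constants of all demands and cost maps, and on the norms of all points of $\mathcal S$ and $\mathcal X$. Fix a finite collection $\mathcal E$ of events. Round $t\in[T]$ proceeds as follows.

1. The learner receives a demand $x_t$ and, for each $E\in\mathcal E$, a function $E_t:\mathcal S\to[0,1]$. All are black boxes and may reflect external context.
2. The learner chooses a distribution $\mu_t$ on $\mathcal S$.
3. The adversary sees $\mu_t$ and secretly chooses a potential cost map $c_t$.
4. A prediction $p_t\sim\mu_t$ is published. The learner then observes a state $y_t\in\mathcal S$ with conditional mean $c_t(x_t(p_t))$.

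Constant cost maps give the protocol of Noarov et al. Events need not be continuous.

**Objective:** For each event $E$ and coordinate $e$, we want to bound the bias in terms of the incidence, where
$$\mathrm{Bias}_T(E,e)=\Big|\sum_{t=1}^T E_t(p_t)(y_{t,e}-p_{t,e})\Big|,\qquad n_T(E)=\sum_{t=1}^T E_t(p_t)^2 .$$

### 2.1. General Algorithm with Bounds

**First Step:** We represent the constraints by $m$ *bettors*. In round $t$, bettor $k$ offers a stake $b_{k,t}:\mathcal S\to\mathbb R^d$ with $\|b_{k,t}(p)\|\le1$. After publication the learner receives a feedback vector $\hat y_t$, which equals $y_t$ until Section 3. The bettor's wealth is multiplied by $1+U_{k,t}$, where
$$U_{k,t}=\langle b_{k,t}(p_t),\hat y_t-p_t\rangle .$$
Let $g$ be the wealth-weighted average stake. Total wealth barely grows in expectation if
$$\mathbb E_{p\sim\mu_t}\langle g(p),\,c(x_t(p))-p\rangle\le\varepsilon\quad\text{for every potential cost map }c. \tag{1}$$

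**Second Step:** For constant $c$, the iterates of any no-regret algorithm satisfy (1). For a small parametric family of cost maps, one could run such an algorithm on the parameters and answer each iterate with an equilibrium. General potentials in $d$ variables would need exponentially many parameters. We instead stay in $\mathcal S$ and choose the regularizer
$$R(p)=\tfrac12\|p\|^2-K\,V(p),\qquad \nabla R(p)=p-Kx(p),$$
where $x=\nabla V$ is the current demand and $K$ is large. The *mirror step* from $p$ along a vector $g$ is
$$p'=\operatorname*{argmin}_{s\in\mathcal S}\ R(s)-\langle\nabla R(p)+\eta g,\,s\rangle .$$

In directions where demand responds, this step mainly moves the *load*, and the work done against any potential telescopes. In directions where demand does not respond, it moves the *prediction* while the state stays fixed. For $\varepsilon\in(0,1]$, we set
$$K=\frac{16\Lambda^5}{\varepsilon^2},\qquad \eta=\frac{\varepsilon}{8\Lambda^2},\qquad N=\Big\lceil\frac{36K\Lambda^2}{\eta\varepsilon}\Big\rceil,\qquad \upsilon=\frac{\eta\varepsilon}{28K\Lambda^3}. \tag{2}$$

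---

**Algorithm 1** Closed-Loop Unbiased Prediction

Set $\varepsilon=1/T$, take the parameters in (2), and give each bettor wealth $w_k=1$. For $t=1,\dots,T$:

1. Receive the demand and the stakes. Let $g(p)=\sum_kw_kb_{k,t}(p)/\sum_kw_k$.
2. Choose any $p^1\in\mathcal S$. For $\tau<N$, compute $p^{\tau+1}\in\mathcal S$ within distance $\upsilon$ of the mirror step from $p^\tau$ along $g(p^\tau)$.
3. Publish $p_t$, drawn uniformly from $p^1,\dots,p^N$.
4. Receive $\hat y_t$ and update $w_k\leftarrow w_k(1+U_{k,t})$.

---

**Lemma 2.3** (One Distribution for All Potentials). *For any function $g:\mathcal S\to\mathbb R^d$ with $\|g(p)\|\le1$, the uniform distribution on $p^1,\dots,p^N$ satisfies (1). The points can be computed with $\mathrm{poly}(d,\Lambda,1/\varepsilon)$ arithmetic operations, projections, and evaluations of $g$ and the demand. Demand evaluations with error at most $\upsilon/(4K)$ suffice.*

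*Proof.* Fix $c=\nabla\Psi$ and define
$$W(p)=\langle p,c(x(p))\rangle-\tfrac12\|p\|^2+K\big(\langle x(p),p\rangle-V(p)-\Psi(x(p))\big).$$
Consider an exact step from $p$ to $p'$ along $g=g(p)$. Write $x,x'$ for the two loads, $y=c(x)$ and $y'=c(x')$. Let $\Delta$ denote a primed quantity minus the unprimed one. The optimality condition of the step is
$$\eta\langle g,s-p'\rangle\le\langle\Delta p-K\Delta x,\ s-p'\rangle\qquad\text{for all }s\in\mathcal S. \tag{3}$$

**Step 1: The load moves very little.** Taking $s=p$ in (3) gives
$$\|\Delta p\|^2-K\langle\Delta x,\Delta p\rangle\le\eta\|\Delta p\|.$$
Since $-V$ is convex and $\Lambda$-smooth, cocoercivity gives $-\langle\Delta x,\Delta p\rangle\ge\|\Delta x\|^2/\Lambda$. Hence $\|\Delta p\|\le\eta$ and $K\|\Delta x\|^2\le\Lambda\eta^2/4$. By (2),
$$\Lambda\|\Delta y\|\le\Lambda^2\|\Delta x\|\le\frac{\eta\varepsilon}{8},\qquad \frac{K\Lambda}{2}\|\Delta x\|^2\le\frac{\eta\varepsilon}{64}. \tag{4}$$

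**Step 2: The gain telescopes.** Taking $s=y'$ in (3) gives
$$\eta\langle g,y'-p'\rangle\le\langle\Delta p,y'\rangle-\langle\Delta p,p'\rangle-K\langle\Delta x,y'\rangle+K\langle\Delta x,p'\rangle .$$
The four inner products satisfy
$$\begin{aligned}
\langle\Delta p,y'\rangle&=\Delta\langle p,y\rangle-\langle p,\Delta y\rangle\le\Delta\langle p,y\rangle+\Lambda\|\Delta y\|,\\
-\langle\Delta p,p'\rangle&\le-\Delta\big(\tfrac12\|p\|^2\big),\\
-\langle\Delta x,y'\rangle&\le-\Delta\Psi+\tfrac\Lambda2\|\Delta x\|^2,\\
\langle\Delta x,p'\rangle&=\Delta\langle x,p\rangle-\langle x,\Delta p\rangle\le\Delta\langle x,p\rangle-\Delta V .
\end{aligned}$$
The third line uses smoothness of $\Psi$, and the fourth uses concavity of $V$. With (4), we obtain $\langle g,y'-p'\rangle\le\Delta W/\eta+\varepsilon/4$. Replacing $y'-p'$ by $y-p$ costs at most $\|\Delta y\|+\|\Delta p\|\le2\eta\le\varepsilon/4$. Therefore
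$$\langle g(p),c(x(p))-p\rangle\le\frac{W(p')-W(p)}{\eta}+\frac\varepsilon2 . \tag{5}$$

Bounding its terms separately shows that $W$ has oscillation at most $9K\Lambda^2$ on $\mathcal S$ and is $7K\Lambda^3$-Lipschitz. Average (5) over $p^1,\dots,p^N$, allowing for the error $\upsilon$ in each step. The left side of (1) is then at most
$$\frac{9K\Lambda^2}{\eta N}+\frac{7K\Lambda^3\upsilon}{\eta}+\frac\varepsilon2\le\varepsilon .$$
The points do not depend on $c$, so this holds for all $c$ at once.

**Step 3: Computation.** The objective of a mirror step is $1$-strongly convex and $(1+K\Lambda)$-smooth, and its gradient requires only the demand. Projected gradient descent with step size $1/(1+K\Lambda)$ contracts by the factor $1-1/(1+K\Lambda)$. It comes within $\upsilon/2$ of the minimizer in $O(K\Lambda\log(\Lambda/\upsilon))$ iterations. The permitted demand errors change each gradient by at most $\upsilon/2$, which adds at most $\upsilon/2$ to the final distance. $\square$

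**Lemma 2.4** (Wealth Bound). *Suppose that always $|U_{k,t}|\le1/2$. Suppose also that the mean of $\hat y_t$, given everything up to and including $p_t$, is within distance $1/T$ of $c_t(x_t(p_t))$. Let $\Gamma=2+\ln(m/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\sum_{t=1}^T\ln(1+U_{k,t})\le\Gamma\qquad\text{for every bettor }k.$$

*Proof.* In round $t$, total wealth is multiplied by $1+\langle g(p_t),\hat y_t-p_t\rangle$. By Lemma 2.3, this factor has conditional mean at most $1+2/T$. The expected final wealth is thus at most $m\exp(2)$. All wealths are positive, so Markov's inequality gives the claim. $\square$

**Theorem 2.5** (Bias of Algorithm 1). *In the protocol above, with known demands and potential cost maps, Algorithm 1 can be instantiated so that with probability at least $1-\delta$, for all $E\in\mathcal E$ and $e\in[d]$,*
$$\mathrm{Bias}_T(E,e)\le8\Gamma+6\sqrt{\Gamma\,n_T(E)},\qquad \Gamma=O\big(\log(2d|\mathcal E|T/\delta)\big).$$
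*Each round takes $\mathrm{poly}(d,|\mathcal E|,\Lambda,T)$ arithmetic operations, projections, and evaluations of events and demands.*

*Proof.* Use the stakes $\pm\theta E_t(p)\mathbf 1_e$ for all $E$, all $e$, and all $\theta=2^{-j}$ with $2\le j\le2+\lceil\log_2T\rceil$. Their payoffs lie in $[-1/2,1/2]$, where $\ln(1+u)\ge u-u^2$. Lemma 2.4 gives, for every such $\theta$,
$$\mathrm{Bias}_T(E,e)\le\Gamma/\theta+4\theta\,n_T(E).$$
If $n_T(E)\le4\Gamma$, take $\theta=1/4$ to get $8\Gamma$. Otherwise $\theta^*=\sqrt{\Gamma/(4n_T(E))}$ lies in $[1/(2\sqrt T),1/4]$. Some available $\theta$ then lies in $[\theta^*/2,\theta^*]$, and it gives $6\sqrt{\Gamma n_T(E)}$. The running time follows from Lemma 2.3. $\square$

### 2.2. Equilibrium When the Environment Is Predictable

Suppose the learner also has a finite family of models. At the start of round $t$, each model $M$ proposes an arbitrary map $M_t:\mathcal X\to\mathcal S$.

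**Corollary 2.6.** *In the setting of Theorem 2.5, add one bettor per model and count these bettors in $\Gamma$. With probability at least $1-\delta$, the bias bounds hold and every model satisfies*
$$\sum_t\|y_t-p_t\|^2\le\sum_t\|y_t-M_t(x_t(p_t))\|^2+16d\,\Gamma .$$

*Proof.* Let $r=M_t(x_t(p))-p$ and use the stake $r/(8d)$. Its payoff has $|U|\le1/2$ and $U^2\le\|r\|^2/(16d)$. Hence
$$16d\ln(1+U)\ge2\langle r,y-p\rangle-\|r\|^2=\|y-p\|^2-\|y-p-r\|^2 .$$
Sum over rounds and apply Lemma 2.4. $\square$

If states are noiseless and one model is correct, then $\|c_t(x_t(p_t))-p_t\|\le\epsilon$ on all but $16d\Gamma/\epsilon^2$ rounds. On these rounds the agents play an approximate equilibrium of that day's game. If no model is correct, the bias guarantees still hold.

## 3. Conditional Regret in Congestion Games with Partial Feedback

### 3.1. Setting: Closed-Loop Routing

There are $d$ roads, $\mathcal S=[0,1]^d$, and $n$ nonatomic populations of unit mass. Population $i$ has a route set $\mathcal A_i\subseteq\{0,1\}^d$. An offline oracle returns $a_i(v)\in\operatorname{argmin}_{a\in\mathcal A_i}\langle v,a\rangle$ for nonnegative weights $v$. No graph structure is needed.

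Fix a known $\sigma\in(0,1]$. On seeing $p$, each driver privately draws $\zeta$ uniformly from $[0,\sigma]^d$ and takes the route $a_i(p+\zeta)$. The loads are
$$x^i(p)=\mathbb E_\zeta\,a_i(p+\zeta),\qquad x(p)=\sum_ix^i(p)\in\mathcal X=[0,n]^d .$$
This is a demand, with $V(p)=\sum_i\mathbb E_\zeta\min_{a\in\mathcal A_i}\langle p+\zeta,a\rangle$. Shifting the noise cube by $\Delta p$ changes its law by at most $\|\Delta p\|_1/\sigma$ in total variation, so $x$ is $(nd/\sigma)$-Lipschitz.

Some dispersion is necessary. Take two parallel roads whose delay equals their load. If all drivers make the same choice, they always suffer delay $1$ while the other road has delay $0$.

After seeing $\mu_t$, the adversary picks $L$-Lipschitz latencies $\ell_{t,e}:[0,n]\to[0,1]$, where $L$ is known. The delays are $y_{t,e}=\ell_{t,e}(x_e(p_t))$.

**Feedback** One independently drawn driver from each population reports the delays on their route. The learner sees nothing else. Road $e$ is reported with probability $\pi_e=1-\prod_i(1-x^i_e)$. Writing $q(z)=1-\exp(-z)$, we have
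$$\pi_e\ge q(x_e)\ge\tfrac12\min\{1,x_e\}. \tag{6}$$

**Regret** Population $i$ has a finite collection $\Xi_i$ of conditioning events. Each $\xi\in\Xi_i$ supplies a function $\xi_t:\mathcal A_i\to[0,1]$ at the start of round $t$, so it may depend on the context and on the driver's own route. Let $|\Xi|=\sum_i|\Xi_i|$. With $a_t=a_i(p_t+\zeta)$, define
$$\mathrm{CReg}_T(i)=\max_{\xi\in\Xi_i,\ a^*\in\mathcal A_i}\ \sum_{t=1}^T\mathbb E_\zeta\big[\xi_t(a_t)\langle a_t-a^*,y_t\rangle\big].$$
A single driver does not affect the loads, so $\langle a^*,y_t\rangle$ is the delay that a deviating driver would experience.

### 3.2. Conditional Regret via Closed-Loop Prediction

We first suppose that the learner can evaluate expectations over $\zeta$ exactly. Appendix A replaces them by oracle calls.

A *test* is a triple $(E,e,s)$ consisting of an event, a road and a sign. It is *admissible* if $s=-1$, or if $s=+1$ and $E_t(p)\le\min\{1,x_e(p)\}$ for all $t$ and $p$. Thus overestimates are tested everywhere, and underestimates are tested only to the extent that the road is used.

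**Lemma 3.1** (Bias from Reports). *In the setting of Section 3.1, fix $m$ admissible tests and let $\Gamma=2+\ln(m/\delta)$. Algorithm 1 can be instantiated so that with probability at least $1-2\delta$, every test satisfies*
$$s\sum_{t=1}^TE_t(p_t)(y_{t,e}-p_{t,e})\le16\sqrt{\Gamma T}.$$

*Proof.* Let $\theta=\sqrt{\Gamma/T}$ and $\gamma=4\theta$. The claim is trivial if $\gamma>1$, so assume $\gamma\le1$.

**Step 1: Exploration as congestion.** Give each test the stake $s\theta E_t(p)\mathbf 1_e$. With all loads evaluated at $p_t$, use the feedback
$$\hat y_{t,e}=\frac{\mathbb 1[e\text{ is reported}]}{\pi_e}\cdot\frac{q(x_e)}{q(x_e)+\gamma}\cdot y_{t,e},$$
taken to be zero if $\pi_e=0$. By (6) it lies in $[0,1/\gamma]$, so all payoffs satisfy $|U|\le1/4$. Its conditional mean is
$$\tilde c_{t,e}(x_e)=\ell_{t,e}(x_e)\,\frac{q(x_e)}{q(x_e)+\gamma}.$$
The map $\tilde c_t$ is separable, $(L+1/\gamma)$-Lipschitz and takes values in $\mathcal S$. It is therefore a potential cost map. Lemma 2.4 applies with $\Lambda=\max\{nd/\sigma,L+1/\gamma\}$. With probability at least $1-\delta$, every test has
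$$\sum_t\ln(1+U_t)\le\Gamma. \tag{7}$$

**Step 2: From discounted delays to true delays.** Fix a test, condition on everything up to and including $p_t$, and drop indices. Let $U^\circ=s\theta E(y-p)$ be the payoff under the true delay, and let $\beta=y/(q+\gamma)$. Since $q\le\pi$ and $y,p\in[0,1]$,
$$\mathbb E\,\hat y=y-\gamma\beta,\qquad \mathbb E(\hat y-p)^2\le\mathbb E\,\hat y^2+1\le\beta+1 .$$
The inequality $1/(1+u)\le1-u+2u^2$ for $|u|\le1/2$ now gives
$$\mathbb E\frac1{1+U}\le1-U^\circ+4s\theta^2E\beta+2\theta^2E\beta+2\theta^2 .$$
If $s=-1$, the two terms containing $\beta$ have a nonpositive sum. If $s=+1$, admissibility and (6) give $E\beta\le2$. In both cases,
$$\mathbb E\frac1{1+U}\le\exp(-U^\circ+14\theta^2). \tag{8}$$

So $\prod_t\exp(U_t^\circ-14\theta^2)/(1+U_t)$ is a nonnegative supermartingale. By Markov's inequality and a union bound, with probability at least $1-\delta$ every test has
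$$\sum_tU_t^\circ\le\sum_t\ln(1+U_t)+14\theta^2T+\ln(m/\delta).$$
By (7), the right side is at most $16\Gamma$. Divide by $\theta$. $\square$

**Theorem 3.2** (Conditional Regret for All Populations). *In the setting of Section 3.1, there is a forecaster that publishes one vector per round, sees only the reported delays, and guarantees with probability at least $1-\delta$ that for all $i\in[n]$,*
$$\mathrm{CReg}_T(i)\le O\Big(d\sqrt{T\log(2d|\Xi|/\delta)}\Big)+\sigma dT .$$
*It uses $\mathrm{poly}(n,d,|\Xi|,L,1/\sigma,T,\log(1/\delta))$ arithmetic operations, event evaluations and oracle calls. For $\sigma=T^{-1/2}$, the regret is $\widetilde O(d\sqrt T)$.*

*Proof.* For each $i$, $\xi\in\Xi_i$ and $e$, write $a=a_i(p+\zeta)$ and define the events
$$u_t(p)=\mathbb E_\zeta\,\xi_t(a),\qquad v_{t,e}(p)=\mathbb E_\zeta[\xi_t(a)\,a_e].$$
Use the tests $(u,e,-1)$ and $(v_e,e,+1)$. They are admissible because $v_{t,e}\le x^i_e\le\min\{1,x_e\}$, and there are $2d|\Xi|$ of them. For any $a^*\in\mathcal A_i$,
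$$\mathbb E_\zeta\big[\xi_t(a)\langle a-a^*,y\rangle\big]=\sum_ev_{t,e}(p)(y_e-p_e)+\sum_ea_e^*\,u_t(p)(p_e-y_e)+\mathbb E_\zeta\big[\xi_t(a)\langle a-a^*,p\rangle\big].$$
Since $a$ is optimal for $p+\zeta$, the last term is at most $\sigma d$. Summed over rounds, each of the first two terms is at most $16d\sqrt{\Gamma T}$ by Lemma 3.1, because $a^*_e\in\{0,1\}$. Rescaling $\delta$ gives the regret bound. The running time follows from Lemma 2.3 and Appendix A. $\square$

The order $d\sqrt T$ is optimal even without congestion and with full feedback, as $\lfloor d/2\rfloor$ independent choices between two roads show. An individual driver who redraws $\zeta$ daily has the same bound on realized regret, by Azuma's inequality applied to each road.

## 4. Limits of Closed-Loop Prediction

The obstacles in this section are computational. To see this, suppose the mean state is $F(p)$ for an arbitrary $L$-Lipschitz map $F:\mathcal S\to\mathcal S$. We follow the argument of Kakade and Foster (2008).

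Take a finite continuous partition of unity $(\varphi_j)$ on $\mathcal S$, with each $\varphi_j$ supported within distance $r$ of a point $s_j\in\mathcal S$. Let $\bar g=\sum_j\varphi_j\,g(s_j)$. Brouwer's theorem gives $p^*$ with $\langle\bar g(p^*),s-p^*\rangle\le0$ for all $s\in\mathcal S$. Predicting $s_j$ with probability $\varphi_j(p^*)$ gives $\mathbb E\langle g(p),F(p)-p\rangle\le(1+L)r$. For small $r$, this can replace Lemma 2.3. So the bias bounds of Theorem 2.5 are always attainable with enough computation.

### 4.1. Hidden Demand

A strategy pair is an *$\epsilon$-well-supported equilibrium* if every action in its support is within $\epsilon$ of a best response. Chen, Deng and Teng (2009) prove that finding a $k^{-6}$-well-supported equilibrium of a $k\times k$ bimatrix game with entries in $[0,1]$ is PPAD-hard.

**Theorem 4.1.** *Suppose the demand is drawn independently in each round from a known distribution, and the draw is hidden from the learner. Let $\mathsf s$ be the description length of the instance plus $\Lambda$. If a learner runs in time $\mathrm{poly}(\mathsf s,T)$ and guarantees $\mathbb E\,\mathrm{Bias}_T(E,e)\le\mathrm{poly}(\mathsf s)\,T^{1-a}$ for a constant $a>0$, then every problem in PPAD has a randomized polynomial-time algorithm. This holds even with $2d$ halfspace events and the fixed, known latency $\ell(z)=\max\{0,z-1\}$ on every resource.*

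*Proof.* Let $A,B\in[0,1]^{k\times k}$ be the cost matrices of the row and column players, and let $\mathbb J$ be the all-ones matrix. Put $d=2k$, $\mathcal S=[0,1]^d$, and
$$M=\begin{pmatrix}\mathbb J&(\mathbb J+A)/4\\(\mathbb J+B^\top)/4&\mathbb J\end{pmatrix},\qquad \tau=\frac{k^{-6}}{32(d+1)} .$$

**Step 1: The game.** Each round draws $j\in[d]$ uniformly. A unit load is placed on resource $j$ regardless of the prediction. In addition, a unit mass of customers each decide whether to use the bundle $M_j$, the $j$th row of $M$. A customer does so if $\langle M_j,p\rangle$ is below their private value, which is uniform on $[(1-\tau)/d,(1+\tau)/d]$. For each $j$ this is a demand with $\Lambda=\mathrm{poly}(k)$.

Write $z=dp$. The participating fraction $\phi_j(p)$ equals $1$ if $(Mz)_j\le1-\tau$, and $0$ if $(Mz)_j\ge1+\tau$. Resource $j$ has load $1+\phi_j$, and every other resource has load at most $1$. The state is therefore $\phi_j\mathbf 1_j$. Averaging over the draw gives $\mathbb E[y_j\mid p]=\phi_j(p)/d$ for every $j$.

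**Step 2: Low bias forces a good prediction.** Call $p$ *good* if, for every $j$, we have $(Mz)_j\ge1-\tau$, and also $z_j\le\tau$ whenever $(Mz)_j>1+\tau$. Use the events $\{(Mz)_j<1-\tau\}$ and $\{(Mz)_j>1+\tau\}$.

On the first event, $z_j\le(Mz)_j<1-\tau$, so $\mathbb E[y_j-p_j\mid p]>\tau/d$. On the second, $\mathbb E[p_j-y_j\mid p]=z_j/d\ge0$. The expected number of predictions that are not good is thus at most $d/\tau$ times the sum of these $2d$ expected biases. For a suitable $T=\mathrm{poly}(k)$, this is at most $T/2$. Simulating the learner and checking its predictions finds a good one with probability at least $1/2$.

**Step 3: A good prediction gives an equilibrium.** Set to zero the coordinates of $z$ that are at most $\tau$, and call the result $z'=(u,v)$. Let $\tau'=(d+1)\tau$. Then $(Mz')_j\ge1-\tau'$ for all $j$, and $(Mz')_j\le1+\tau'$ on the support of $z'$.

The upper bounds imply $\|u\|_1,\|v\|_1\le1+\tau'$. For a row action $j$,
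$$(Mz')_j=\|u\|_1+\tfrac14\big(\|v\|_1+(Av)_j\big)\le\|u\|_1+\tfrac12\|v\|_1 .$$
The lower bounds therefore imply $\|u\|_1\ge1/4$, and symmetrically $\|v\|_1\ge1/4$. If $u_j>0$, the same formula gives $(Av)_j\le(Av)_{j'}+8\tau'$ for every row $j'$. The column player is symmetric. After normalization, $(u,v)$ is a $32\tau'$-well-supported equilibrium, and $32\tau'=k^{-6}$. $\square$

### 4.2. Monotone Costs without a Potential

A cost map is *monotone* if $\langle c(x)-c(x'),x-x'\rangle\ge0$ for all $x,x'$. This is the usual assumption for traffic models with asymmetric interactions. For Lipschitz maps it makes approximate equilibria efficiently computable (Nemirovski, 2004).

We use two standard facts. By Kirszbraun's theorem (1934), a $1$-Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ has a $1$-Lipschitz extension to all of $\mathbb R^d$. The second is the Gaussian form of the Johnson–Lindenstrauss lemma (1984). For $m\ge2$ given points, a matrix with $d\ge C\nu^{-2}\log m$ rows and independent $N(0,1/d)$ entries preserves all squared distances within a factor $1\pm\nu$, with probability at least $3/4$.

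**Theorem 4.2.** *There is an absolute constant $C$ with the following property. For $Q\ge2$, let $\mathcal L=C(\log 2Q)^C$. There are a dimension $d\le\mathcal L$ and a fixed, known, $\mathcal L$-Lipschitz demand, with $\mathcal S=\mathcal X=[0,1]^d$, such that the following holds. Suppose a learner computes $\mu_t$ deterministically from the history and evaluates the events at no more than $Q$ points per round, including all points in the support of $\mu_t$. Then an adversary using $2d$ events and monotone $1$-Lipschitz cost maps can force*
$$\max_{E,e}\mathrm{Bias}_T(E,e)\ge T/\mathcal L\qquad\text{with probability one}.$$

Taking $Q=\mathrm{poly}(T)$ shows that no polynomial-time learner of this kind has bias $\mathrm{poly}(d,\Lambda)\,T^{1-a}$ for a constant $a>0$.

*Proof.* We construct one round. The adversary repeats the construction after every history.

**Step 1: A tree.** Take a complete binary tree with $H=\lceil\log_2Q\rceil+1$ levels. Its root $o$ has depth $1$, and vectors in this step have one coordinate per node. For $j\le Q$, let $w_j$ be the indicator of the path to the $j$th leaf from the left, divided by $\sqrt H$.

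Define a skew-symmetric matrix $D$ with $D\mathbf 1_o=0$. If a node of depth $h$ has left child $l$ and right child $r$, set
$$D\mathbf 1_r=h\mathbf 1_l,\qquad D\mathbf 1_l=-h\mathbf 1_r .$$
Then $\|D\|\le H-1$. If $i<j$ and the two paths separate below a node of depth $h$, both $\langle w_j,w_i\rangle$ and $\langle Dw_j,w_i\rangle$ equal $h/H$. Hence
$$v_j:=w_j-Dw_j\ \text{ is orthogonal to }w_1,\dots,w_{j-1},\qquad\|v_j\|\le H. \tag{9}$$
For a small absolute constant $c_0$, put $\alpha=c_0H^{-5/2}$ and $\nu=c_0^4H^{-6}$. Let $w_j'=\exp(\alpha D)w_j$. The matrix $\exp(\alpha D)$ is orthogonal, and
$$(w_j'-w_j)/\alpha=Dw_j+\epsilon_j,\qquad\|\epsilon_j\|\le\alpha H^2/2 . \tag{10}$$

**Step 2: A map in low dimension.** Let $\Phi$ be a Gaussian matrix as above with $d=\Theta(\nu^{-2}H)$ rows. With probability at least $3/4$, it preserves squared distances within $1\pm\nu$ among $0$, $\pm\mathbf 1_o$, and all $w_j,w_j',\epsilon_j$. Assume in this step that it does. Write $g_j=\Phi w_j$, $g_j'=\Phi w_j'$ and $b=\Phi\mathbf 1_o/2$.

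Let $\lambda=\nu^{-1/2}$. The map that fixes $0$ and sends $\lambda(1+2\nu)g_j'$ to $\lambda g_j$ is $1$-Lipschitz. Extend it to a $1$-Lipschitz map $\kappa$ on $\mathbb R^d$. For $\|z\|\le1$, expanding
$$\|\kappa(z)-\lambda g_j\|^2\le\|z-\lambda(1+2\nu)g_j'\|^2$$
gives $\langle g_j,\kappa(z)\rangle\ge\langle g_j',z\rangle-O(\sqrt\nu)$.

Define $f(z)=b+(\kappa(z)-z)/\alpha$. Then $-f$ is monotone and $(2/\alpha)$-Lipschitz, and $f(0)=b$ has norm at most $3/4$. Also $\langle g_j,b\rangle=1/(2\sqrt H)\pm O(\nu)$. By (10), for $\|z\|\le1$ and sufficiently small $c_0$,
$$\begin{aligned}\langle g_j,f(z)-z\rangle&\ge\frac1{2\sqrt H}-\langle\Phi v_j,z\rangle-O\big(\nu+\alpha H^2+\sqrt\nu/\alpha\big)\\&\ge\frac3{8\sqrt H}-\langle\Phi v_j,z\rangle .\end{aligned} \tag{11}$$

**Step 3: The game.** Let $\rho=\alpha/(8\sqrt d)$, and let $\mathbf 1$ be the all-ones vector. Obtain $z(p)$ by clipping each coordinate of $(p-\tfrac12\mathbf 1)/\rho$ to $[-1,1]$. Set
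$$x(p)=\tfrac12\big(\mathbf 1-z(p)\big),\qquad c(x)=\tfrac12\mathbf 1+\rho f(\mathbf 1-2x).$$
The map $x$ is a $1/(2\rho)$-Lipschitz demand that does not depend on $\Phi$. On the event of Step 2, $c$ is monotone and $1$-Lipschitz, and it maps $[0,1]^d$ into itself. The state is $y=\tfrac12\mathbf 1+\rho f(z(p))$.

The events are the positive and negative parts of the coordinates of a function $h:\mathcal S\to[-1,1]^d$, which we define by running the learner. At its $j$th distinct query $p$, write $z_j=z(p)$.

- If $\|z_j\|\ge1$, set $h(p)=-z_j/\|z_j\|$.
- Otherwise set $h(p)=g_j/2$, clipped to $[-1,1]^d$. The clipping is inactive on the event of Step 2.

Set $h=0$ at all points that are not queried.

The point $z_j$ depends on $\Phi$ only through $g_1,\dots,g_{j-1}$. By (9), these are independent of $\Phi v_j$. So if $\|z_j\|<1$, the variable $\langle\Phi v_j,z_j\rangle$ is conditionally a centered Gaussian with variance at most $H^2/d$. Since $d=\Theta(c_0^{-8}H^{13})$, a union bound shows that all these variables are at most $1/(8\sqrt H)$ with probability at least $3/4$.

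The adversary fixes a $\Phi$ for which this event and that of Step 2 both hold, and supplies the resulting events. The learner is deterministic, so it makes exactly these queries.

**Step 4: Every query is biased.** If $\|z_j\|<1$, no coordinate of $z_j$ is clipped, and $y-p=\rho(f(z_j)-z_j)$. Then (11) gives $\langle h(p),y-p\rangle\ge\rho/(8\sqrt H)$.

If $\|z_j\|\ge1$, use $\langle z_j,f(z_j)\rangle\le\langle z_j,b\rangle$ and $\langle z_j,p-\tfrac12\mathbf 1\rangle\ge\rho\|z_j\|^2$. These give $\langle h(p),y-p\rangle\ge\rho(\|z_j\|-\|b\|)\ge\rho/4$.

The published prediction is always a query. Hence $\sum_t\langle h_t(p_t),y_t-p_t\rangle\ge\rho T/(8\sqrt H)$. The left side is at most a sum of $2d$ biases, so one of them is at least $\rho T/(16d\sqrt H)$. Both $d$ and $1/\rho$ are polynomial in $H$, which proves the theorem. $\square$

## A. Implementing Section 3 with Offline Oracles

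When the learner first needs a point $p$ in a round, it samples noise vectors for each population and calls the oracles. From this one sample it computes empirical versions $\hat x^i,\hat u,\hat v$ of $x^i,u,v$, and keeps them for the rest of the round. Using one sample preserves admissibility, since $\hat v_e\le\hat x_e^i\le\min\{1,\hat x_e\}$, where $\hat x=\sum_i\hat x^i$.

Let
$$\omega=\frac1{n\sqrt d}\min\Big\{\frac{\upsilon}{4K},\ \frac{\gamma}{2T}\Big\}.$$
By Hoeffding's inequality and a union bound, polynomially many samples per point make every coordinate of every estimate $\omega$-accurate, with probability at least $1-\delta$. All samples for a round are drawn before $p_t$. We may therefore stop the supermartingales at the first round with an inaccurate estimate. Until then, the demand estimates meet the requirement of Lemma 2.3.

Compute $\hat\pi_e$ and $\hat q_e=q(\hat x_e)$ from the estimates, and use them in the feedback $\hat y$. They satisfy (6) with $\hat x$ in place of $x$, and lie within $n\omega$ of the true values. In particular, $\hat y_e\in[0,1/\gamma]$ still holds.

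If road $e$ were reported with probability $\hat\pi_e$, the derivation of (8) would hold verbatim with $\hat q_e$ in place of $q$. The true probability differs by at most $n\omega$. The estimates therefore have three effects.

- The right side of (8) gains a factor $1+O(n\omega)$. Over $T$ rounds this is a constant factor.
- Each coordinate of $\mathbb E\,\hat y_t$ is within $2n\omega/\gamma$ of $\tilde c_{t,e}(x_e)$. The error has norm at most $1/T$, as Lemma 2.4 permits.
- Replacing $\hat u,\hat v$ by $u,v$ changes the regret decomposition by at most $2d\omega T\le d$.

The bound of Theorem 3.2 thus changes only by an absolute constant factor.
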